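# Composing Robust Tests from Few Sampled Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing a policy to deploy calls for a short test whose scores track those of a large pool of test cases. RPOSST (Morrill et al., 2023) composes such a test from $m$ of $n$ cases under a $k$-of-$N$ robustness measure. Its error bound is inversely proportional to its failure probability, and it samples separately for each of $n^m$ tuples. We prove that

$$O\!\left(\frac Nk\cdot\frac{\min\{m,\log(eN/k)\}\log n+\log(1/\delta)}{\varepsilon^2}\right)$$

samples in total give an $\varepsilon$-optimal test with probability $1-\delta$. For large pools, a matching lower bound holds whenever $m\le\log_2(N/k)$. The exponent of the running time is bounded independently of $m$. We also determine the error achievable in polynomial time, including its leading constant, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

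## 1 Introduction

A reinforcement learning project can produce many more policies than its developers can evaluate thoroughly. One remedy is to fix a few test cases and weight them so that the resulting score approximates that of the full pool. The approximation should remain accurate for unfavorable policies and for uncertain priorities among test cases.

Morrill et al. (2023) formalize this task and solve it with RPOSST. For each of the $n^m$ tuples of test cases, their algorithm tunes weights for up to $T_1$ rounds of $N$ samples. It then chooses a tuple with Successive Rejects (Audibert et al., 2010). Their Theorem 4.1 bounds the excess loss by

$$O\!\left(\frac1q\sqrt{\frac{m+\log(1/p)}{T_1}}\right)$$

with probability $(1-p)(1-q)$ times the success probability of the final selection. Confidence $1-\delta$ therefore costs a factor $\delta^{-2}$ in $T_1$. The selection stage samples every tuple, and its guarantee depends on the gaps between their losses.

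We improve this theorem for the same objective and the same class of losses. One sample serves all tuples, confidence costs an additive $\log(1/\delta)$, and no gaps appear. The rate gains a factor $\sqrt k$, and $m$ is replaced by $\min\{m,\log(eN/k)\}$.

The main step uses the fact that a good small test is nearly optimal among tests of *every* size. Its loss is therefore a linear function of its weights plus a nonnegative remainder with small mean. That small mean makes the chaining sum for the remainder geometric, so no extra logarithms arise.

Our contributions are this guarantee (Theorem 4.1), a sample lower bound (Theorem 4.3), and an exact threshold for polynomial-time test composition (Theorem 4.4).

## 2 Problem Definition

The pool contains $n\ge2$ test cases. Let $W$ be the probability simplex in $\mathbb R^n$. A *test of size $m$* is a member of $W_m$, the vectors in $W$ with at most $m$ nonzero entries, where $1\le m\le n$.

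A draw from the uncertainty distribution $\Psi$ consists of a policy and a target distribution $\sigma\in W$. We record it as $z=(a,y)$, where $a\in[0,1]^n$ lists the policy's results and $y=\langle a,\sigma\rangle$. Any $y$ between the smallest and largest entries of $a$ can arise this way. The loss of a test is

$$\ell_w(z)=\Delta(\langle a,w\rangle,y).$$

Here $\Delta:[0,1]^2\to[0,1]$ is measurable, and is convex and $1$-Lipschitz in its first argument. This normalizes the assumptions of Morrill et al. We extend $\Delta(\cdot,y)$ to a convex $1$-Lipschitz function on $\mathbb R$.

For integers $1\le k\le N$, let $\rho(X)$ be the expected average of the $k$ largest among $N$ independent copies of $X$. The sequential-move RPOSST objective and its optimum are

$$L(w)=\rho(\ell_w),\qquad L_m^*=\min_{w\in W_m}L(w).$$

A budget of $T$ *rounds* means $NT$ independent draws in total. Only $NT$ needs to be an integer. We write

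$$\alpha=k/N,\qquad b=\min\{m,\log(eN/k)\}.$$

The letters $C,c$ denote positive absolute constants that may change between occurrences.

## 3 Background

### 3.1 Robustness

The $k$-of-$N$ measures are due to Chen and Bowling (2012). By its definition, $\rho$ is monotone, subadditive and positively homogeneous, and $|\rho(X)-\rho(X')|\le \mathbb E|X-X'|/\alpha$. For $X\ge0$, counting the copies above each level gives

$$\rho(X)=\int_0^\infty\psi(\mathbb P[X>x])\,dx,\qquad \psi(p)=\frac1k\,\mathbb E\min\{\mathrm{Bin}(N,p),k\}.\tag{1}$$

We have $\psi'(p)=\alpha^{-1}\mathbb P[\mathrm{Bin}(N-1,p)<k]$. Hence $\psi$ is concave, and Markov's inequality gives

$$0\le\psi'\le1/\alpha\ \text{ on }[0,1],\qquad \psi'\ge1/(2\alpha)\ \text{ on }[0,\alpha/2].\tag{2}$$

Let $\nu$ be the $\mathrm{Beta}(k+1,N-k)$ law, or the point mass at $1$ if $k=N$. Comparing derivatives shows that $\psi(p)=\int\min\{p/u,1\}\,\nu(du)$ and $\int\nu(du)/u=1/\alpha$. So $\rho$ is a mixture of conditional value at risk (CVaR) measures.

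Set $S=\lfloor NT/2\rfloor$. Round $u\sim\nu$ up to a multiple of $1/S$, and call the resulting law $\bar\nu$ and its support $U$. Rounding lowers $\min\{p/u,1\}$ by at most $1/(uS)$. Following Rockafellar and Uryasev (2000), define the jointly convex function

$$F(w,t;z)=\int\Big(t_u+\frac{(\ell_w(z)-t_u)_+}{u}\Big)\bar\nu(du),\qquad t\in\mathbb R^U.$$

Write $P$ for expectation under $\Psi$ and $\hat P$ for the average over $S$ draws. Then

$$\bar L(w):=\min_tPF(w,t)=\int\!\!\int_0^1\min\{\mathbb P[\ell_w>x]/u,1\}\,dx\,\bar\nu(du),\tag{3}$$

and the minimum is attained in $[0,1]^U$. Moreover,

$$0\le L-\bar L\le\frac1{\alpha S},\qquad \int\frac{\bar\nu(du)}u\le\frac1\alpha,\qquad\int\frac{\bar\nu(du)}{\sqrt u}\le\frac1{\sqrt\alpha}.\tag{4}$$

### 3.2 Regret

We use two standard bounds for linear losses $g_s$ and step size $\eta$ (Shalev-Shwartz, 2012). Exponentiated gradient on $W$, started at the uniform vector, has regret at most $\eta^{-1}\log n+\frac\eta2\sum_s\|g_s\|_\infty^2$. Gradient descent on $\mathbb R$, started at $0$, has regret at most $\frac1{2\eta}+\frac\eta2\sum_sg_s^2$ against $[0,1]$.

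## 4 RPOSST with Shared Samples

### 4.1 Two Procedures

Fix $\delta\in(0,1/2]$ and let $\chi=\log(4/\delta)$.

**Enumerate.** Draw $S$ samples and minimize $\hat PF$ over $W_m\times[0,1]^U$ to accuracy $1/(kT)$. This takes one convex program per support.

**Relax and Round.**

1. Start with $w_1$ uniform and $t_{u,1}=0$. For $s=1,\dots,S$, draw $z_s$ and set
$$I_{u,s}=\mathbf 1\{\ell_{w_s}(z_s)>t_{u,s}\},\qquad Q_s=\int I_{u,s}\,\frac{\bar\nu(du)}u,$$
$$w_{s+1}\propto w_s\exp\!\Big(-\sqrt{\tfrac{\alpha\log n}{S}}\;Q_s\nabla\ell_{w_s}(z_s)\Big),\qquad t_{u,s+1}=t_{u,s}+\frac{I_{u,s}-u}{\sqrt{uS}}.$$
2. Let $\bar w$ be the average of $w_1,\dots,w_S$. Form $J=\lceil(n+1)\chi\rceil$ candidates, each the empirical distribution of $m$ independent test cases drawn from $\bar w$.
3. On $S$ fresh draws, return the candidate with the smallest value of $\min_t\hat PF(w,t)$.

The cost of step 2 is measured by the *binomial gap*

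$$\beta_m=\sup_{(X,Y)}\big\{\rho(\Delta(X_m,Y))-\rho(\Delta(X,Y))\big\}.$$

The supremum ranges over laws on $[0,1]^2$, and $mX_m$ has law $\mathrm{Bin}(m,X)$ given $(X,Y)$. Lemma B.1 shows that $\beta_m\le\sqrt{\log(2N/k)/(2m)}$.

**Theorem 4.1.** *Each of the following holds with probability at least $1-\delta$, using at most $NT$ draws.*

*(a) Run Enumerate if $kT>m\log n$, and Relax and Round otherwise. The output $\hat w\in W_m$ satisfies*

$$L(\hat w)-L_m^*\le C\sqrt{\frac{\log(n/\delta)}{kT}}+C\sqrt{b\,\min\Big\{\frac{\log n}{kT},\frac1m\Big\}}.$$

*(b) Relax and Round runs in time polynomial in $n,N,T,\log(1/\delta)$. Its output $\hat w\in W_m$ competes with tests of every size:*

$$L(\hat w)-L_n^*\le\Big(1+\frac1n\Big)\beta_m+C\sqrt{\frac{\log(n/\delta)}{kT}}.$$

Running times count arithmetic operations and evaluations of $\Delta$ and its subgradients. Every proof appears in the Appendix.

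**Corollary 4.2.** *For $0<\varepsilon\le1$, let $m_\varepsilon=8\log(2N/k)/\varepsilon^2$. An $\varepsilon$-optimal test of size $m$ can be found with probability $1-\delta$ from*

$$O\Big(\frac Nk\cdot\frac{b\log n+\log(1/\delta)}{\varepsilon^2}\Big)$$

*draws, in time $n^{\min\{m,m_\varepsilon\}}\,\mathrm{poly}(n,N,1/\varepsilon,\log(1/\delta))$. If $m\ge m_\varepsilon$, then $b$ can be replaced by $1$ and the time is polynomial.*

### 4.2 Limits on Samples and Time

**Theorem 4.3.** *Let $\Delta(x,y)=(x-y)_+$, $1\le m\le\log_2(N/k)$, $n\ge2m^2$ and $\delta\le1/8$. For every algorithm that maps $NT$ draws to $\hat w\in W_m$, there is a $\Psi$ under which, with probability greater than $\delta$,*

$$L(\hat w)-L_m^*\ge c\min\Big\{1,\sqrt{\frac{m\log n+\log(1/\delta)}{kT}}\Big\}.$$

In this range, Theorem 4.1(a) is optimal up to a constant in all of its parameters. Taking $m=\lfloor\log_2(N/k)\rfloor$ shows that the logarithmic cap in $b$ cannot be lowered either. For large $N/k$, the sample complexity is therefore not monotone in $m$. It first grows linearly, and it has lost this entire factor by the time $m\ge m_\varepsilon$.

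**Theorem 4.4.** *Fix $k<N$, $\eta\in(0,1)$, and a loss $\Delta$ as in Section 2 that is Lipschitz in both arguments and is not a function of $y$ alone. Suppose a randomized polynomial-time algorithm receives $m$ and an explicit list on which $\Psi$ is uniform, and with probability $2/3$ returns $\hat w\in W_m$ satisfying*

$$L(\hat w)\le L_m^*+(1-\eta)\beta_m.$$

*Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

For these losses, Theorem 4.1(b) attains $(1+o(1))\beta_m$ in polynomial time as $m\to\infty$. The binomial gap is thus the exact threshold. For the absolute loss it equals $(1+o(1))\rho(|Z|)/(2\sqrt m)$, where $Z$ is standard normal.

## 5 Related Work

The closest result is Theorem 4.1 of Morrill et al. (2023), and we know of no later improvement to it. Recent work on shortening language-model benchmarks, such as Bowyer et al. (2026), studies related selection problems under different objectives.

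General learning bounds for risk measures also apply here. Contraction arguments like those of Lee et al. (2020) give $N/k$ in place of $b$. Counting supports gives $m$, and unlocalized chaining with Maurey covers loses further logarithms. Stochastic gradient methods for CVaR (Levy et al., 2020) handle convex decision sets. Step 1 of Relax and Round is a method of that kind, and its threshold analysis borrows the telescoping argument of Gibbs and Candès (2021).

Splitting a convex loss into a linear part and a nonnegative Bregman remainder is an idea of Carmon, Livni and Yehudayoff (2023). They use it to analyze empirical risk minimization over convex bodies. We expand around the optimum of a relaxation, use the relaxation gap as the localization radius, and chain the remainder by interpolating between $L_1$ and $L_p$. The symmetrization follows the offset method of Liang et al. (2015).

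Sparsification by sampling is Maurey's method; see Mirrokni et al. (2017). The codeword losses in Theorem 4.3 resemble those of Feldman (2016). Here sparsity makes them hard for every algorithm.

Hardness results for sparse least squares include Gupte and Vaikuntanathan (2021) and Lin et al. (2026). Theorem 4.4 is closer to Barman, Fawzi and Fermé (2021), who build on Feige (1998) to match convex-order rounding with Label Cover hardness for coverage problems. We follow that strategy. Our gap has order $m^{-1/2}$, and the reduction must handle arbitrary weights.

## 6 Conclusion and Future Work

The statistical cost of limiting a robust test to $m$ cases is at most a factor $\min\{m,\log(eN/k)\}$ over the bound for unrestricted tests. The computational cost is the binomial gap. Our sample lower bound uses a one-sided loss and requires $m\le\log_2(N/k)$. We do not determine the exact sample complexity for larger $m$, or for the absolute loss in particular.

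# Appendix

## A Theory Background

We write $\|\cdot\|_{L^v}$ for moments of random variables, and $\|f\|_p=(S^{-1}\sum_s|f_s|^p)^{1/p}$ for $f\in\mathbb R^S$. By Markov's inequality, $|X|\le e\|X\|_{L^v}$ with probability at least $1-e^{-v}$.

**Proposition A.1 (Bernstein).** *Suppose $|f|\le M$, $Pf^2\le V$ and $v\ge1$. Then $|(P-\hat P)f|\le C(\sqrt{Vv/S}+Mv/S)$ with probability $1-e^{-v}$. The same bound holds for the $L^v$ norm.*

**Proposition A.2 (Dudley; Vershynin, 2018, Theorem 8.1.6).** *Let $\mathcal F\subset\mathbb R^S$ have covering numbers $\mathcal N(r)$ in $\|\cdot\|_2$, and let $\epsilon_s$ be independent uniform signs. For $v\ge1$, with probability $1-e^{-v}$,*

$$\sup_{f\in\mathcal F}\Big|\frac1S\sum_s\epsilon_sf_s\Big|\le\frac C{\sqrt S}\Big(\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr+\sqrt v\,\sup_{f\in\mathcal F}\|f\|_2\Big).$$

**Proposition A.3 (Bertsekas, 1973).** *Let $f_z$ be a measurable family of uniformly Lipschitz convex functions on $\mathbb R^d$ with finite expectation. If $\theta^\circ$ minimizes $\mathbb Ef_z$ over a convex set, then there are measurable $g_z\in\partial f_z(\theta^\circ)$ with $\mathbb E\langle g_z,\theta-\theta^\circ\rangle\ge0$ throughout that set.*

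**Proposition A.4 (Testing bounds; Tsybakov, 2009, Chapter 2).** *Consider identifying one of $M$ equally likely distributions whose pairwise KL divergences are at most $D$. The error probability is at least $1-(D+\log2)/\log M$. If $M=2$, it is at least $\max\{e^{-D}/4,\ (1-\sqrt{D/2})/2\}$.*

**Proposition A.5 (Barman et al., 2021, Proposition 3.2).** *For every integer $q\ge2$ and every $s>0$, the following problem is NP-hard. The input is a regular $q$-uniform hypergraph, with a map $\pi_{e,v}$ from labels to colors for each vertex $v$ of each edge $e$. The task is to distinguish two cases.*

- *Yes: some labeling of the vertices makes all $q$ colors agree on every edge.*
- *No: under every labeling, at most an $s$ fraction of the edges have two colors that agree.*

## B Sequential-Move Model Theory

Put $\beta=\sqrt{b/m}\le1$ and $\varepsilon_0=\sqrt{\log(n/\delta)/(kT)}$. Since $L\in[0,1]$, we may assume that $kT\ge C\log(n/\delta)$ for a large $C$. In particular, $\varepsilon_0\le1$, $kT\ge\chi$ and $\alpha S\ge kT/3$.

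**Lemma B.1.**

*(i) Suppose $\mathbb Ef(X,Y)\le\mathbb Ef(X',Y')+\varepsilon$ for every bounded measurable $f$ on $[0,1]^2$ that is convex and $1$-Lipschitz in its first argument. Then $\rho(\Delta(X,Y))\le\rho(\Delta(X',Y'))+\varepsilon/\alpha$.*

*(ii) If $\tilde w$ is the empirical distribution of $m$ independent draws from $w\in W$, then $\mathbb EL(\tilde w)\le L(w)+\beta_m$.*

*(iii) We have $\beta_m\le\min\{1,\sqrt{\log(2/\alpha)/(2m)}\}\le\beta$. For the absolute loss and fixed $k,N$, we have $\sqrt m\,\beta_m\to\rho(|Z|)/2$.*

*Proof.* (i) The average of the $k$ largest of $N$ numbers is convex, nondecreasing and $(1/k)$-Lipschitz in each number. Replace the $N$ copies one at a time. Each replacement costs at most $\varepsilon/k$.

(ii) By (1) and concavity of $\psi$, we have $\mathbb EL(\tilde w)\le\rho(\Delta(\langle a,\tilde w\rangle,y))$, where both $z$ and $\tilde w$ are random on the right. Given $z$, the score $\langle a,\tilde w\rangle$ averages $m$ independent $[0,1]$ variables of mean $X=\langle a,w\rangle$. Replace each by a Bernoulli variable having it as conditional mean. This produces $X_m$ and can only increase convex expectations. Now apply (i).

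(iii) Subadditivity gives $\beta_m\le\sup\rho(|X_m-X|)\le1$. For $\lambda>0$, Jensen's inequality and Hoeffding's lemma give

$$e^{\lambda\rho(|X_m-X|)}\le\alpha^{-1}\mathbb Ee^{\lambda|X_m-X|}\le(2/\alpha)e^{\lambda^2/(8m)}.$$

Optimizing $\lambda$ proves the first claim.

For the second, the $1$-Wasserstein distance between $\sqrt m(X_m-x)$ given $X=x$ and $\sqrt{x(1-x)}Z$ tends to zero uniformly in $x$. This gives the upper limit, and $X=Y=1/2$ attains it. ∎

The next lemma is the main estimate.

**Lemma B.2.** *Let $B_\theta(z)\in[0,4]$ be indexed by $\theta=(w,t)\in W_m\times[0,1]$, with*

$$|B_\theta(z)-B_{\theta'}(z)|\le2\big(|\langle a,w-w'\rangle|+|t-t'|\big).$$

*For $0<\lambda\le1$, set $\xi=\sup_\theta\big[\,|(P-\hat P)B_\theta|-\lambda(P+\hat P)B_\theta\big]_+$. Then for every $v\ge1$,*

$$\|\xi\|_{L^v}\le C\Big(\lambda\alpha\beta+\frac{\beta m\log n+v}{\lambda S}\Big).$$

*Proof.* **Symmetrization.** By Jensen's inequality, we may replace $P$ by an independent empirical average $\hat P'$. Swapping corresponding points of the two samples leaves $\hat P+\hat P'$ unchanged. Hence $\|\xi\|_{L^v}\le2\|\Xi\|_{L^v}$, where

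$$\Xi=\sup_\theta\big[|R_\theta|-\lambda\hat PB_\theta\big]_+,\qquad R_\theta=\frac1S\sum_s\epsilon_sB_\theta(z_s).$$

From now on, condition on the sample.

**Covering.** Let $p=2+\log(e/\alpha)\ge3$, and use the pseudometric $d(\theta,\theta')=\|\langle a,w-w'\rangle\|_p+|t-t'|$. Its diameter is at most $2$. We claim that for every integer $j$ with $2^j\beta\le4$, each subset of $W_m\times[0,1]$ has an internal cover of radius $2^j\beta$ and size $\mathcal N_j$, where

$$\log\mathcal N_j\le Cm\log n\cdot\begin{cases}1+|j|,&j\le0,\\4^{-j},&j>0.\end{cases}\tag{5}$$

It suffices to cover the whole set at half the radius.

For $j\le0$, choose a support and take an $\ell_1$ net of the weights and of $t$. At radius $\varepsilon\le1$, this has log-size at most $m\log n+(m+1)\log(C/\varepsilon)$. Since $1/\beta\le\sqrt n$, the first bound follows. If $b=m$, then $j\le2$, and the second bound follows too.

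Otherwise $p\le3b$. The empirical distribution $\tilde w$ of $M$ draws from $w$ satisfies $\mathbb E\|\langle a,\tilde w-w\rangle\|_p^p\le(C\sqrt{p/M})^p$ by Hoeffding's inequality. There are at most $n^M$ such distributions. For $\varepsilon=2^j\beta$, take $M=\lceil Cp/\varepsilon^2\rceil\le Cm4^{-j}$. A grid for $t$ adds at most $C/\varepsilon^2\le Cm4^{-j}$ to the log-size. This proves (5).

**Localization.** For $r\ge\alpha\beta$, let $\Theta_r=\{\theta:\hat PB_\theta\le r\}$. Suppose $\theta,\theta'\in\Theta_r$ and $d(\theta,\theta')\le2^j\beta$. Because the functions are nonnegative, $D=B_\theta-B_{\theta'}$ has $\|D\|_1\le2r$. Also $\|D\|_p\le2^{j+1}\beta$. Hölder's inequality gives

$$\|D\|_2^2\le\|D\|_1^{\frac{p-2}{p-1}}\|D\|_p^{\frac p{p-1}}\le4r\beta\,2^j\Big(\frac{2^j}\alpha\Big)^{\frac1{p-1}}\le4e\,r\beta\,2^j\max\{1,2^{j/2}\}.$$

Put $H=\beta m\log n$. By (5), the entropy integral of $\{B_\theta:\theta\in\Theta_r\}$ is at most

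$$C\sqrt{rH}\Big(\sum_{j>0}2^{3j/4}2^{-j}+\sum_{j\le0}2^{j/2}\sqrt{1+|j|}\Big)\le C\sqrt{rH}.$$

Since $\|B_\theta\|_2^2\le4r$ on $\Theta_r$, Proposition A.2 gives, with probability $1-e^{-v}$,

$$\sup_{\Theta_r}|R_\theta|\le C\sqrt{r(H+v)/S}.\tag{6}$$

**Peeling.** Let $r_0=\alpha\beta+(H+v)/(\lambda^2S)$. For each $i\ge0$, apply (6) at $r_i=2^ir_0$, with $v+i+1$ in place of $v$. With probability $1-e^{-v}$, for all $i$,

$$\sup_{\Theta_{r_i}}|R_\theta|\le C\lambda r_0\sqrt{2^i(i+2)}.$$

For $i\ge1$, the offset $\lambda\hat PB_\theta$ exceeds $\lambda r_02^{i-1}$ outside $\Theta_{r_{i-1}}$. Therefore $\Xi\le C\lambda r_0$ on this event. This tail bound holds for every $v\ge1$, and integrating it proves the lemma. ∎

**Lemma B.3.** *If $kT>m\log n$, then with probability $1-\delta$, Enumerate returns $\hat w$ with*

$$L(\hat w)-L_m^*\le C\varepsilon_0+C\sqrt{b\log n/(kT)}.$$

*Proof.* **Decomposition.** Let $\theta^\circ=(w^\circ,t^\circ)$ minimize $PF$ over the convex set $W\times\mathbb R^U$, with $t^\circ\in[0,1]^U$. Apply Proposition A.3 to the random pair $(z,u)$. It provides $q_u(z)\in[0,1]$ and scalars $|g_u(z)|\le q_u(z)$ such that, for all $w$ and real $t$,

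$$B_u(w,t):=(\ell_w-t)_+-(\ell_{w^\circ}-t_u^\circ)_+-g_u\langle a,w-w^\circ\rangle+q_u(t-t_u^\circ)\ge0.$$

It also ensures that $P\Lambda\ge0$ on $W\times\mathbb R^U$, where

$$\Lambda(w,t)=\int\big[g_u\langle a,w-w^\circ\rangle+(u-q_u)(t_u-t_u^\circ)\big]\frac{\bar\nu(du)}u.$$

Each $t_u$ is unconstrained, so $Pq_u=u$. With $B(w,t)=\int B_u(w,t_u)\,\bar\nu(du)/u$, we obtain

$$F(\theta)=F(\theta^\circ)+\Lambda(\theta)+B(\theta),\qquad \mathcal E(\theta):=PF(\theta)-PF(\theta^\circ)\ge PB(\theta).$$

**Linear part.** Each coordinate of $\int g_ua\,\bar\nu(du)/u$ is bounded in magnitude by $Q=\int q_u\,\bar\nu(du)/u$. We have $Q\le1/\alpha$ and $PQ=1$, so $PQ^2\le1/\alpha$. By Proposition A.1 and a union bound, all $n$ empirical deviations are at most $C\varepsilon_0$ with probability $1-\delta/4$.

Next, $\|(P-\hat P)q_u\|_{L^\chi}\le C(\sqrt{u\chi/S}+\chi/S)$. Minkowski's inequality, (4) and Markov's inequality then give $\int|(P-\hat P)q_u|\,\bar\nu(du)/u\le C\varepsilon_0$ with probability $1-\delta/4$. On these two events, $|(P-\hat P)\Lambda|\le C\varepsilon_0$ throughout $W\times[0,1]^U$.

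**Remainder.** Each $B_u$ satisfies the hypotheses of Lemma B.2. Choose

$$\lambda=\frac18\sqrt{\frac{m\log n+\chi}{2kT}}\le\frac18.$$

Apply the lemma with $v=\chi$ and integrate against $\bar\nu(du)/u$, again using Minkowski's and Markov's inequalities. With probability $1-\delta/4$, throughout $W_m\times[0,1]^U$,

$$|(P-\hat P)B|\le\lambda(P+\hat P)B+\varepsilon_1,\qquad \varepsilon_1=C\Big(\lambda\beta+\frac{\beta m\log n+\chi}{\lambda kT}\Big).$$

Since $(P+\hat P)B\le2PB+|(P-\hat P)B|$, it follows that $|(P-\hat P)B|\le4\lambda\mathcal E+2\varepsilon_1$.

**Conclusion.** Let $\hat\theta$ be the empirical solution, and let $\theta^*$ minimize $PF$ over $W_m\times[0,1]^U$. Empirical optimality gives

$$\mathcal E(\hat\theta)-\mathcal E(\theta^*)\le C\varepsilon_0+4\varepsilon_1+4\lambda\big(\mathcal E(\hat\theta)+\mathcal E(\theta^*)\big).$$

By Lemma B.1 and (4), $\mathcal E(\theta^*)\le\beta+3/(kT)$. As $4\lambda\le1/2$, rearranging yields

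$$\mathcal E(\hat\theta)-\mathcal E(\theta^*)\le C(\varepsilon_0+\varepsilon_1)\le C\varepsilon_0+C\beta\sqrt{m\log n/(kT)}.$$

Use $\beta\sqrt m=\sqrt b$ and (4) to finish. ∎

**Lemma B.4.** *With probability $1-\delta/2$, the average $\bar w$ in Relax and Round satisfies $L(\bar w)\le L_n^*+C\varepsilon_0$.*

*Proof.* Since $uS\ge1$, each threshold moves by at most $1$ per step. It cannot decrease while negative or increase while at least $1$, so it stays in $[-1,2]$. Telescoping its updates gives $\sum_sI_{u,s}\le uS+2\sqrt{uS}\le3uS$. Consequently,

$$\sum_sQ_s\le3S,\qquad\sum_sQ_s^2\le3S/\alpha,\qquad\sum_s(I_{u,s}-u)^2\le4uS.$$

By Section 3.2, the weights have regret at most $3\sqrt{S\log n/\alpha}$. Threshold $u$ follows gradient descent with gradients $(u-I_{u,s})/u$ and step $\sqrt{u/S}$, so its regret is at most $3\sqrt{S/u}$. Write $\theta_s=(w_s,t_{\cdot,s})$, and take $\theta^\circ$ as above. Convexity and (4) give

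$$\frac1S\sum_sF(\theta_s;z_s)\le\hat PF(\theta^\circ)+C\varepsilon_0.\tag{7}$$

The hinge part of $F(\theta^\circ)$ lies in $[0,1/\alpha]$ and has mean at most $1$. By Proposition A.1, $\hat PF(\theta^\circ)\le L_n^*+C\varepsilon_0$ with probability $1-\delta/4$.

For the left side of (7), put $X_s=\int(\ell_{w_s}(z_s)-t_{u,s})_+\,\bar\nu(du)/u$, and let $\mu_s$ be its mean given the past. Then $0\le X_s\le2Q_s\le2/\alpha$ and $\sum_sX_s\le6S$. Let $\kappa=\varepsilon_0/2$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$\mathbb E[e^{-\kappa\alpha X_s}\mid\text{past}]\le e^{-\kappa(1-\kappa)\alpha\mu_s}.$$

Apply Markov's inequality to the resulting supermartingale. With probability $1-\delta/4$,

$$(1-\kappa)\sum_s\mu_s\le\sum_sX_s+\frac{\chi}{\kappa\alpha},$$

and hence $S^{-1}\sum_s(\mu_s-X_s)\le C\varepsilon_0$. Together with (7), this gives $S^{-1}\sum_sPF(\theta_s)\le L_n^*+C\varepsilon_0$. Jensen's inequality and (4) complete the proof. ∎

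**Proof of Theorem 4.1.** We begin with (b). Condition on the event of Lemma B.4. For each candidate $\tilde w$, the variable $L(\tilde w)-L_n^*$ is nonnegative and has mean at most $\beta_m+C\varepsilon_0$. It exceeds $1+1/n$ times that bound with probability at most $n/(n+1)$. Thus all $J$ candidates do so with probability at most $\delta/4$.

It remains to control step 3. Proposition A.1 implies that the empirical frequency $\hat p$ of an event of probability $p$ satisfies $\|\sqrt{\hat p}-\sqrt p\|_{L^v}\le C\sqrt{v/S}$. The function $\min\{p/u,1\}$ is $(2/\sqrt u)$-Lipschitz in $\sqrt p$. By (3), (4) and Minkowski's inequality, each fixed $w$ satisfies

$$\big\|\min_t\hat PF(w,t)-\bar L(w)\big\|_{L^v}\le C\sqrt{v/(\alpha S)}.$$

Take $v=\chi+\log J\le C\log(n/\delta)$. With probability $1-\delta/4$, every candidate's loss is estimated within $C\varepsilon_0$. This proves (b).

Part (a) is Lemma B.3 when $kT>m\log n$. Otherwise it follows from (b), because $L_n^*\le L_m^*$ and $\beta_m\le\sqrt{b/m}$. ∎

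**Proof of Corollary 4.2.** If $m\ge m_\varepsilon$, then $\beta_m\le\varepsilon/4$, and part (b) applies. Otherwise use part (a), which solves at most $n^m$ convex programs. ∎

## C Sample Lower Bound

**Proof of Theorem 4.3.** Take a maximal set $\mathcal C\subseteq\{\pm1\}^m$ whose distinct members have inner product at most $m/2$. Hoeffding's inequality gives $|\mathcal C|\ge e^{m/8}$, so $|\mathcal C|\ge2$.

**Instance.** Fix an integer $1\le h\le\log_2(n/m)$. The test cases are pairs $(i,\zeta)\in[m]\times\{\pm1\}^h$, and we call $i$ the *slot*. Duplicates fill the pool to size $n$ without changing the problem. For a test $w$ and a *layer* $l\in[h]$, define

$$\omega_i=m\sum_\zeta w(i,\zeta),\qquad Y_{l,i}=m\sum_\zeta w(i,\zeta)\zeta_l.$$

For each $l$ and each $s\in\{\pm1\}^m$, create two policies. The *balance policy* has $4\ell_w=\langle s,\omega-\mathbf1\rangle_+/m$. The *pattern policy* has

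$$4\ell_w=\begin{cases}\big(\langle s,Y_l\rangle-\max_{s'\in\mathcal C}\langle s,s'\rangle\big)_+/m,&s\notin\mathcal C,\\[2pt] \big(\langle s,Y_l\rangle-m/2\big)_+/(8m),&s\in\mathcal C.\end{cases}$$

Each expression equals $\langle f,w\rangle_+$ for some $f\in[-2,2]^n$ with $\min f\le0\le\max f$. It is therefore realized by $a=(f+2\cdot\mathbf 1)/4$ and $y=1/2$.

Give each policy probability $\pi/h$, where $\pi=\alpha/8$. Their total is $2^{m+1}\pi\le1/4$. For $v\in\mathcal C^h$ and $0<\gamma\le1/2$, form $\Psi_v$ by multiplying the probability of each pattern policy $(l,v_l)$ by $1-\gamma$. All remaining mass goes to a policy with zero loss.

Let $w_v$ put weight $1/m$ on $(i,(v_{l,i})_l)$ for each $i$. Then $4\ell_{w_v}$ equals $1/16$ on the pattern policies $(l,v_l)$ and vanishes elsewhere. Thus

$$4L_m^*\le\psi((1-\gamma)\pi)/16.\tag{8}$$

**Decoding a test.** Fix $w\in W_m$ and put $D_0=\|\omega-\mathbf1\|_1/m$. At most $mD_0$ slots are empty. Since the support has size at most $m$, at most $mD_0$ slots contain two or more cases. In every other slot, $|Y_{l,i}|=\omega_i$. Hence $s_l=\operatorname{sign}(Y_l)$, with $\operatorname{sign}(0)=1$, satisfies $\|Y_l-s_l\|_1\le2mD_0$.

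Let $\hat v_l$ be a codeword nearest to $s_l$, and put $D_l=1-\langle s_l,\hat v_l\rangle/m$. Let $d$ be the fraction of layers in which $\hat v_l\ne v_l$. We claim that

$$L(w)-L_m^*\ge\gamma d/1024.\tag{9}$$

In layer $l$, consider the balance policy for $\operatorname{sign}(\omega-\mathbf1)$ and, if $s_l\notin\mathcal C$, the pattern policy $(l,s_l)$. Call these the *checks*. The sum $E_l$ of their values of $4\ell_w$ satisfies

$$E_l\ge D_0+(D_l-2D_0)_+\ge(D_l+2D_0)/4.$$

On the pattern policy $(l,\hat v_l)$,

$$4\ell_w\ge(1/2-D_l-2D_0)/8\ge1/16-E_l/2.$$

The $h$ policies $(l,\hat v_l)$ have total probability $\pi_w=\pi(1-\gamma+\gamma d)$. Let $G_1(x)$ be the probability of drawing one of them with $4\ell_w>x$, and define $G_2(x)$ likewise for the checks. With $E=(\pi/h)\sum_lE_l$,

$$\int_0^{1/16}(\pi_w-G_1)\le E/2,\qquad\int_0^\infty G_2=E,\qquad G_1+G_2\le3\pi\le\alpha/2.$$

Now (1) and (2) give

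$$4L(w)\ge\int_0^\infty\psi(G_1)+\frac E{2\alpha}\ge\frac{\psi(\pi_w)}{16}-\frac E{2\alpha}+\frac E{2\alpha}.$$

Subtracting (8) and using (2) again proves (9).

**Information.** Changing one codeword $v_l$ exchanges two probabilities. The KL divergence between the corresponding samples is

$$NT\,\frac\pi h\,\gamma\log\frac1{1-\gamma}\le\frac{\gamma^2kT}{4h}.$$

First take $h=\lfloor\log_2(n/m)\rfloor\ge c\log n$ and $\gamma=c\min\{1,\sqrt{mh/(kT)}\}$ with $c$ small. Draw $v$ uniformly. Conditional on the other layers, Proposition A.4 gives $\mathbb P[\hat v_l\ne v_l]\ge1/3$. So $\mathbb Ed\ge1/3$, and for some $v$ we have $d\ge1/6$ with probability at least $1/5>\delta$. By (9), this gives the $m\log n$ term.

Next take $h=1$, two codewords, and $\gamma=\frac12\min\{1,\sqrt{\log(1/\delta)/(kT)}\}$. For one of the codewords, $d=1$ with probability at least $\delta^{1/16}/4>\delta$. This gives the $\log(1/\delta)$ term. The larger of the two bounds proves the theorem. ∎

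## D Polynomial-Time Threshold

**Proof of Theorem 4.4.** Asymptotic notation here refers to $m\to\infty$ with $\Delta,k,N$ fixed.

Choose $x\in(0,1)$ and $y$ such that $\Delta(\cdot,y)$ has a subgradient $g\ne0$ at $x$. The constant pair $(X,Y)=(x,y)$ shows that

$$\beta_m\ge\rho(g(X_m-x))=(1+o(1))\,|g|\sqrt{x(1-x)/m}\;\rho(Z).$$

Since $k<N$, we have $\rho(Z)>0$, and so $\beta_m=\Omega(m^{-1/2})$. It therefore suffices to produce a gap of $\beta_m-O(\varepsilon/\sqrt m)$ for each fixed $\varepsilon\in(0,1/2)$.

For each $m$, fix a law of $(X,Y)$ attaining $\beta_m$ up to $o(m^{-1/2})$. Because $\Delta$ is Lipschitz and $\rho$ is Lipschitz in $L^1$, we may assume that:

- both coordinates are multiples of $1/m$;
- $m^{-2/3}\le X\le1-m^{-2/3}$;
- the probabilities have $O(\log m)$ bits.

This law, a table of $\Delta$ on the grid, and an acceptance threshold will be the polynomial-size advice.

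**Instance.** Take an instance of Proposition A.5 with $q=\lceil\varepsilon^{-2}\rceil$ and with $s$ to be chosen. Replace each edge by the $q$ cyclic rotations of an ordering of it. Every vertex then occurs the same number $M$ of times in each position $i\in\mathbb Z_q$.

Create $M$ *slots* for each vertex–position pair. Let $m$ be the number of slots, so that there are $m/q$ edges. The test cases are the slot–label pairs. A *seating* chooses, independently for each pair $(v,i)$, a uniform bijection from its slots to the edges having $v$ in position $i$.

To generate a draw, sample $(X,Y)$, set $y=Y$, and use one of two modes.

- With probability $1/q$, give each slot an independent Bernoulli$(X)$ result, shared by all its test cases.
- Otherwise, draw a seating and independent uniforms $U_{e,r}$ on $\{0,1/m,\dots,1-1/m\}$, one for each edge and color. If a slot of $(v,i)$ is seated at $e$, its case with label $\zeta$ has result
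$$\mathbf1\{(U_{e,\pi_{e,v}(\zeta)}+i/q)\bmod1<X\}.$$

Given $(X,Y)$, every test has expected score $X$.

**Yes instances.** Give weight $1/m$ to the correct label in every slot. In the first mode, the score has conditional variance at most $1/(4m)$. In the second, each edge independently contributes $\lfloor qX\rfloor$ or $\lceil qX\rceil$ ones, so the variance is at most $1/(4qm)$. Hence $\mathbb E|\langle a,w\rangle-X|\le1/\sqrt{qm}$, and

$$L_m^*\le\rho(\Delta(X,Y))+\frac\varepsilon{\alpha\sqrt m}.\tag{10}$$

**No instances.** We show that every $w\in W_m$ satisfies

$$L(w)\ge\rho(\Delta(X_m,Y))-\frac\varepsilon{\alpha\sqrt m}.\tag{11}$$

Condition on $(X,Y)=(x,y)$, and write $\xi=\langle a,w\rangle-x$ and $\xi_0=X_m-x$. Both are centered. By Lemma B.1(i), after subtracting a supporting line, it is enough to prove

$$\mathbb E\phi(\xi)\ge\mathbb E\phi(\xi_0)-\varepsilon/\sqrt m\tag{12}$$

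for every convex $2$-Lipschitz $\phi\ge0$ with $\phi(0)=0$. Note that $\mathbb E\phi(\xi_0)\le2\sqrt{x(1-x)/m}\le1/\sqrt m$. We may thus assume that $x(1-x)>\varepsilon^2/4$.

Let $\omega$ be the vector of total weights of the slots, and let $K$ be a large constant.

*Case 1: $\sum_j\omega_j^2>K/m$.* In the first mode, symmetrization, Jensen's inequality and Khintchine's inequality give $\mathbb E|\xi|\ge c\,x(1-x)(\sum_j\omega_j^2)^{1/2}$. Over both modes, therefore,

$$\mu:=\mathbb E\xi_+=\mathbb E\xi_-\ge\frac{c\varepsilon^2}q\sqrt{K/m}.$$

By Jensen's inequality,

$$\mathbb E\phi(\xi)=\mathbb E\phi(\xi_+)+\mathbb E\phi(-\xi_-)\ge\phi(\mu)+\phi(-\mu).$$

On the other hand,

$$\mathbb E\phi(\xi_0)\le\phi(\mu)+\phi(-\mu)+2\,\mathbb E(|\xi_0|-\mu)_+\le\phi(\mu)+\phi(-\mu)+\frac1{2m\mu}.$$

This gives (12) once $K$ is large enough in terms of $\varepsilon$.

*Case 2: $\sum_j\omega_j^2\le K/m$.* A slot's *list* consists of its labels of positive weight. Fix a constant $K'$. Given a seating, call an edge *spoiled* if one of its slots has a list longer than $K'$, or if labels from two of its slots' lists receive the same color. At most $m/K'$ edges are spoiled for the first reason.

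To bound the rest, label each vertex independently. Choose a uniform position, a uniform slot for that position, and a uniform member of its list, using any label if the list is empty.

Fix an edge and two of its positions. Let $p$ be the probability that the slots seated there have lists of length at most $K'$ that share a color. The random labeling gives those two vertices the same color with probability at least $p/(qK')^2$. Summing over pairs of positions and using soundness, the expected fraction of edges spoiled only for the second reason is at most $q^4K'^2s$.

So the expected number of slots at spoiled edges is at most $\tau m$, where $\tau=q/K'+q^4K'^2s$. By Cauchy–Schwarz, their total weight $\vartheta$ satisfies $\mathbb E\vartheta\le\sqrt{K\tau}$. Choose $K'$ and then $s$ so that this is at most $\varepsilon/2$.

Given the seating, distinct edges make independent centered contributions to $\xi$. Deleting the spoiled ones cannot increase $\mathbb E\phi$. After merging equal colors within a slot and padding with zero weights, what remains is $\sum_{j=1}^mp_j(V_j-x)$. Here the $V_j$ are independent Bernoulli$(x)$ variables, $p_j\ge0$, and $\sum_jp_j=1-\vartheta$. Averaging over permutations of the $V_j$ and applying Jensen's inequality gives

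$$\mathbb E[\phi(\xi)\mid\text{seating}]\ge\mathbb E_{\xi_0}\phi((1-\vartheta)\xi_0)\ge\mathbb E\phi(\xi_0)-\vartheta/\sqrt m.$$

Since $\phi\ge0$, the first mode costs at most a further $1/(q\sqrt m)\le\varepsilon/(2\sqrt m)$. This proves (12), and with it (11).

**An explicit list.** Sample $Cm^3\log n$ draws from this distribution. Each contains at least $m/q$ conditionally independent Bernoulli$(X)$ entries. With probability $1-o(1)$, every draw contains both a $0$ and a $1$, so each $y$ is realized by a target distribution.

The set $W_m$ has an $\ell_1$ net of radius $1/m$ and size $e^{O(m\log n)}$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the loss of each net point. By (1) and (2), replacing the distribution with the list changes $L$ by $O(1/m)$ uniformly on $W_m$, with probability $1-o(1)$.

By (10) and (11), the optima in the two cases are separated by $\beta_m-2\varepsilon/(\alpha\sqrt m)-o(m^{-1/2})$. For small $\varepsilon$ and large $m$, this exceeds $(1-\eta/2)\beta_m$. Run the supposed algorithm, evaluate its output to accuracy $O(1/m)$, and compare with the threshold. This decides the problem of Proposition A.5 in randomized polynomial time with advice. Hence $\mathrm{NP}\subseteq\mathrm{BPP/poly}=\mathrm{P/poly}$. ∎
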